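# Optimal Learning-augmented Online Algorithms for the Two-level Ski-rental Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-level ski-rental problem, demands for several items arrive online and are served by renting, by buying one item, or by buying all items as a combo. Zhang, Liu, Choi, and Ji (2024) gave a learning-augmented algorithm whose robustness bound is $\Theta(\varepsilon^{-3})$ at consistency $1+\varepsilon$, and asked for the optimal trade-off. We answer this question for both deterministic and randomized algorithms. For every pair of purchase prices and sufficiently many items, we determine the exact optimal competitive ratio. We also determine the exact optimal consistency at every robustness level $\beta\ge3$, which covers the whole range of their theorem. We then give the complete optimal trade-off curves for guarantees that hold at all prices. At consistency $1+\varepsilon$, with $0<\varepsilon\le2$, the optimal deterministic robustness is $2+2/\varepsilon$. The optimal randomized robustness is asymptotic to $e/(2(e-1)\varepsilon)$ as $\varepsilon\to0$. The algorithms attaining these curves also improve the dependence on the prediction error.

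## 1 Introduction

A customer of several services can often pay per use, subscribe to one service, or subscribe to a bundle. Wu, Bao, and Yuan (2021) modeled this choice as the *two-level ski-rental problem*. Money spent on individual items is not refunded when the bundle is bought, so the two levels of decisions cannot be optimized separately.

Demand forecasts can help, but they may be wrong. A learning-augmented algorithm is therefore judged by its competitive ratio (CR) under a correct prediction (*consistency*) and under an arbitrary prediction (*robustness*). The main theorem of Zhang et al. (2024) bounds the ratio of their deterministic algorithm LADTSR by

$$
\min\Big\{1+\delta+\delta^2+\frac{1+2\delta}{1-\delta}\cdot\frac{\eta}{\mathit{OPT}},\ \ 1+\delta^{-1}+\delta^{-3}\Big\},\tag{1}
$$

where $\delta\in(0,1)$ is a trust parameter and $\eta$ is the prediction error. To our knowledge, this is the best published trade-off for the problem.

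Our contributions are as follows.

*First*, we find the optimal deterministic and randomized CR for every pair of prices (Theorem 3.1). The randomized answer is governed by a compound geometric random variable, which yields both the hard input and the algorithm.

*Second*, we characterize the attainable consistency–robustness pairs for every pair of prices and every robustness $\beta\ge3$ (Theorem 4.1). Our algorithms work for any number of items. The matching lower bounds need the number of items to be at least twice the combo price.

*Finally*, we find both complete price-independent trade-off curves in closed form (Theorem 4.2). At the consistency of (1), even our deterministic algorithm has strictly better robustness and a strictly smaller coefficient of $\eta$.

**Related Work.** Classical ski rental has optimal ratios $2$ and $e/(e-1)$ (Karlin et al. 1988, 1994). For two levels, Wu et al. (2021) showed that $3$ is the optimal price-independent deterministic ratio. They also gave a randomized ratio of $e^\sigma/(e^\sigma-1)$, where $\sigma$ is the single price divided by the combo price. Nested purchases appear as well in the parking permit problem (Meyerson 2005). There, Coester and Turoczy (2026) proved the randomized lower bounds $S_1=1$, $S_{k+1}=S_k/(1-e^{-S_k})$. Their $S_3\approx1.9913$ is the endpoint of our randomized curve, and we do not claim this constant as new. Li et al. (2025) give optimal randomized and learning-augmented algorithms for combinatorial ski rental, where the unknown is the time horizon. Here the adversary also chooses the item demanded at each step.

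Purohit, Svitkina, and Kumar (2018) gave trade-offs for one item, which Wei and Zhang (2020) showed to be optimal; see also Bamas, Maggiori, and Svensson (2020). We use their one-item threshold rules as building blocks. Coester, Tudose, and Turoczy (2026) study laminar set cover with predictions of dual solutions rather than demands. Our randomized lower bound uses the standard method of an input distribution that makes the algorithm indifferent between its options. Our multiplicative update, rounded with one uniform variable, adapts the technique of Buchbinder, Jain, and Naor (2007).

## 2 System Model and Problem Formulation

**System Model.** We use the model of Zhang et al. (2024), writing $c$ and $C$ for their $C_s$ and $C_c$. There are $K$ items. In each time-slot, an integer amount of demand for one item arrives and must be served. Renting costs $1$ per unit. A single purchase costs $c$ and covers one item from then on. The combo purchase costs $C$ and covers all items from then on. The prices are integers with $2\le c<C<Kc$.

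It suffices to design algorithms for unit demands. Given a larger demand, feed its units to the algorithm one at a time and make all resulting purchases in the current slot. If the slot remains uncovered, the algorithm has rented every unit. Hence this simulation never increases the cost. Our lower bounds use only unit demands.

**Problem Formulation.** Let $z_k$ be the total demand for item $k$. Offline, all purchases can be made at the start, so

$$
\mathit{OPT}=\min\{C,S\},\qquad S=S(z):=\sum_k\min\{z_k,c\}.
$$

Call the first $c$ units of each item *fresh*, so that $S$ counts fresh units. Within an algorithm, $z_k$ and $S$ denote running counts that include the current unit.

**Competitive Ratio.** We write $\mathit{ALG}$ for the expected cost of an algorithm on an input fixed in advance. The algorithm is $\beta$-competitive if $\mathit{ALG}\le\beta\,\mathit{OPT}$ on every input.

## 3 Robust Online Algorithm

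We first define the quantities in which the optimal ratios are expressed.

**Renewal Variable and Threshold Cost.** Put $r=1-1/c$. Let $I\in\{1,\dots,c\}$ and $M\in\{1,2,\dots\}$ satisfy

$$
\Pr(I>i)=r^i\quad(0\le i<c),\qquad \Pr(M>m)=(1-c/C)^m\quad(m\ge0).
$$

Take independent copies $I_1,I_2,\dots$ of $I$, independent of $M$, and define

$$
Z=I_1+\dots+I_M,\qquad \Phi(x)=\mathbb E\min\{Z,x\},\qquad \Gamma_i=\Pr(Z\le i)-\frac{\Phi(i)}{C}.
$$

The recurrence $\Phi(n)=\mathbb E\min\{I,n\}+(1-c/C)\,\mathbb E\,\Phi((n-I)^+)$ gives $\Phi(1),\dots,\Phi(C)$ in $O(cC)$ arithmetic operations. For integers $s\ge1$, define the increasing function

$$
G(s)=C+s-1+\Big\lfloor\frac{s-1}{c}\Big\rfloor(c-1).
$$

**Algorithm Description.** Algorithm 1 makes all its decisions with one random number $U$. The combo purchase takes up the interval $(0,1)$ from the right, and each single purchase takes it up from the left. An item is thus bought first in the outcomes where the combo comes last.

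> **Algorithm 1: Renewal$(n)$, for an integer $1\le n\le C$**
>
> Set $R=C/\Phi(n)$. For $0\le j\le n$, set $q_j=\Phi(n-j)/\Phi(n)$ and $g_j=R\,\Gamma_{n-j}$. Set all $x_k=0$ and draw $U$ uniformly from $(0,1)$.
>
> When the $j$-th fresh unit arrives, say for item $k$:
> 1. Set $x_k\leftarrow(cx_k+g_j)/(c-1)$.
> 2. If $U\ge q_j$, buy the combo and stop.
> 3. Otherwise, if $U\le x_k$, buy item $k$ unless it is already owned.
> 4. Otherwise, rent.

Since $q_n=0$, the algorithm stops by the $n$-th fresh unit. We will show that units that are not fresh are always covered already.

The deterministic algorithm **Threshold$(s)$** buys the combo at the $s$-th fresh unit. Before that, it buys each item at its $c$-th unit and rents otherwise. This is the algorithm RDTSR of Zhang et al. (2024) with thresholds $c$ and $s$.

**Competitive Analysis.**

**Theorem 3.1.** *Renewal$(C)$ is $C/\Phi(C)$-competitive, and the best Threshold$(s)$ is $\min_{1\le s\le C}G(s)/s$-competitive. If $K\ge2C$, these are the optimal randomized and deterministic CRs.*

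*Proof sketch.* Renewal$(n)$ pays at most $R$ in expectation per fresh unit. A renewal identity shows that it covers each item by its $c$-th unit, however the demands are interleaved. The lower bounds are the case $\alpha=\beta$ of the necessary conditions in Theorem 4.1. The full proof is in Appendix B.

**Remark 3.1.** Zhang et al. (2024) proved the bound $3-\frac1c-\frac1C(2-\frac1c)$, which is $G(C)/C$ with the floor removed. The choice $s=C$ need not be optimal. For $c=9$ and $C=30$, their bound is about $2.826$, while $s=27$ gives $8/3$.

## 4 Learning-augmented Online Algorithm

### 4.1 Machine Learning Predictions

At the start, the algorithm receives a nonnegative prediction $y$ of the vector $z$. The error is $\eta=\sum_k|y_k-z_k|$. The algorithm is *$\alpha$-consistent* if $\mathit{ALG}\le\alpha\,\mathit{OPT}$ whenever $z=y$. It is *$\beta$-robust* if $\mathit{ALG}\le\beta\,\mathit{OPT}$ always. A $\beta$-robust algorithm is $\beta$-consistent, so we assume $1\le\alpha\le\beta$.

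Call the items of $H=\{k:y_k\ge c\}$ *heavy* and the others *light*. Put $Y=\sum_{k\notin H}y_k$, so that $S(y)=|H|c+Y$.

### 4.2 A Simple Algorithm: Follow the Prediction

The algorithm FTP buys the combo if $S(y)\ge C$. Otherwise it buys the heavy items and rents the light ones. Write $\mathit{FTP}$ for its cost.

**Lemma 4.1** (Zhang et al. 2024). $\mathit{FTP}\le\mathit{OPT}+\eta$.

*Proof.* FTP is optimal for demand $y$. Replacing $y$ by $z$ raises its cost by at most $\sum_k(z_k-y_k)^+$ and lowers the optimum by at most $\sum_k(y_k-z_k)^+$. ∎

### 4.3 Design of Learning-augmented Algorithms

**An algorithm tuned to the prices.** Consider the following conditions on a target pair $(\alpha,\beta)$:

$$
\mathbb E\min\{\beta Z,\alpha C\}\ge C\quad\text{and}\quad \mathbb E\min\{\beta I,\alpha c\}\ge c;\tag{R}
$$

$$
\begin{gathered}
G(s)\le\min\{\beta s,\alpha C\}\quad\text{and}\quad h-1+c\le\min\{\beta h,\alpha c\}\\
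\text{for some integers }1\le s\le C,\ 1\le h\le c.
\end{gathered}\tag{D}
$$

In the algorithms below, a combo purchase replaces any other action for the current unit. A unit that no purchase covers is rented.

> **Algorithm 2, randomized version (given (R) and $\beta\ge3$)**
>
> If $S(y)\ge C$, run the mixture of two Renewal algorithms in Lemma A.3(i). Otherwise:
> 1. Serve each heavy item by Lemma A.3(ii), with $\alpha'=\min\{\alpha,4/3\}$ in place of $\alpha$.
> 2. Buy each light item at its $c$-th unit.
> 3. At the start, set $X=0$ with probability $Y/C$. Otherwise draw $X$ with density $e^x/2$ on $[0,\ln3]$. Buy the combo when $2(S_L-Y)>CX$, where $S_L$ counts the fresh units of light items.

> **Algorithm 2, deterministic version (given (D) and $\beta\ge3$)**
>
> Let $s$ be the least positive integer with $G(s)\le\beta s$. Let $h\le c$ be the largest integer with $h-1+c\le\alpha c$. By monotonicity, these satisfy (D).
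>
> If $S(y)\ge C$, run Threshold$(s)$. Otherwise, buy each heavy item at its $h$-th unit and each light item at its $c$-th unit. Buy the combo as soon as
>
> - (a) $S$ reaches $C$, or
> - (b) the current unit would trigger an $N$-th single purchase with $N(c-1)>(\beta-2)C$.

**An algorithm for all prices.** For $\lambda>0$, define a threshold $X_\lambda$ and a factor $b(\lambda)$ as follows.

| Version | $X_\lambda$ | $b(\lambda)$ | $\rho:=b(1)$ |
|---|---|---|---|
| Deterministic | equal to $\lambda$ | $1+1/\lambda$ | $2$ |
| Randomized | density $e^x/(e^\lambda-1)$ on $[0,\lambda]$ | $1/(1-e^{-\lambda})$ | $e/(e-1)$ |

LADTSR triggers the combo by a count of demands. Algorithm 3 triggers it by a bound $W$ on the expected spending so far, which includes single purchases.

> **Algorithm 3, with trust parameter $\theta\in(0,1]$**
>
> 1. If $S(y)\ge C$, set all $\lambda_k=1$ and $\Lambda=\rho\theta$. Otherwise set $\lambda_k=\theta$ for heavy items, $\lambda_k=1/\theta$ for light items, and $\Lambda=b(\theta)$.
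> 2. Draw $X_\Lambda$ and one $X_{\lambda_k}$ per item, all independently.
> 3. Buy item $k$ when $z_k>cX_{\lambda_k}$.
> 4. Buy the combo when $W:=\sum_k b(\lambda_k)\min\{z_k,\lambda_kc\}$ exceeds $CX_\Lambda$.

### 4.4 Analysis of Learning-augmented Algorithms

**Theorem 4.1.** *Let $K\ge2C$, $\beta\ge3$, and $1\le\alpha\le\beta$. An $\alpha$-consistent and $\beta$-robust randomized algorithm exists if and only if* (R) *holds. A deterministic one exists if and only if* (D) *holds. Sufficiency holds for every $K$, and necessity also holds for $\beta<3$.*

*Proof sketch.* The first inequality in each condition comes from predicting large demand for all items. The second comes from predicting large demand for just one. Algorithm 2 shows that no other prediction imposes a further restriction. Appendices C and D give the full proof.

**Theorem 4.2.** *Let $\theta\in(0,1]$, $\beta_\theta=\rho\,b(\rho\theta)$, and $\alpha_\theta=\theta\beta_\theta$. Explicitly,*

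$$
(\alpha_\theta,\beta_\theta)=
\begin{cases}
\big(1+2\theta,\ 2+1/\theta\big)&\text{deterministic},\\[4pt]
\Big(\dfrac{\rho\theta}{1-e^{-\rho\theta}},\ \dfrac{\rho}{1-e^{-\rho\theta}}\Big),\ \ \rho=\dfrac e{e-1}&\text{randomized}.
\end{cases}
$$

*For all prices and all $K$, Algorithm 3 satisfies*

$$
\mathit{ALG}\le\min\{\alpha_\theta(\mathit{OPT}+\eta),\ \beta_\theta\,\mathit{OPT}\}.
$$

*Both curves are optimal in their class. If $(\alpha,\beta)$ is attainable for all prices and all $K$, then $\alpha\ge\alpha_\theta$ and $\beta\ge\beta_\theta$ for $\theta=\alpha/\beta$.*

*Proof sketch.* We apply a one-level bound first to the items and then to the combo, with $W$ playing the role of rent. Optimality follows by taking limits in (R) and (D). The full proof is in Appendix E.

**Remark 4.1.** Given $\delta\in(0,1)$, run the deterministic version with $\theta=(\delta+\delta^2)/2$. Its consistency equals that of (1), and its other two parameters are strictly smaller:

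$$
1+\delta+\delta^2<\frac{1+2\delta}{1-\delta},\qquad 2+\frac{2}{\delta+\delta^2}<2+\delta^{-2}<1+\delta^{-1}+\delta^{-3}.
$$

**Remark 4.2.** The upper bound in Theorem 4.2 also holds for item-specific prices $c_k$. One replaces $c$ by $c_k$ in the definitions of $S$ and $H$, in Algorithm 3, and in its analysis.

## 5 Numerical Comparison

The table evaluates the robustness bounds of (1) and Theorem 4.2 at equal consistency. The entries come from the formulas; we ran no simulations.

| Consistency | LADTSR | Algorithm 3, deterministic | Algorithm 3, randomized |
|---|---|---|---|
| 1.75 | 11 | 4.67 | 2.22 |
| 1.3125 | 69 | 8.40 | 3.64 |
| 1.11 | 1011 | 20.18 | 8.26 |

Tuning to the prices helps further. For $c=9$, $C=30$, and robustness $11$, Algorithm 2 has consistency $16/15$ deterministically and about $1.032$ with randomization. The bound (1) gives $1.75$.

## 6 Conclusion

We determined the optimal CRs of two-level ski rental at every pair of prices, the optimal trade-offs at every pair of prices for $\beta\ge3$, and the complete price-independent trade-offs. Three questions remain open: the fixed-price trade-off for $\beta$ between the optimal CR and $3$, the exact values for $K<2C$, and the smallest coefficient of $\eta$ compatible with an optimal pair $(\alpha,\beta)$.

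## Appendix A: Preliminary Results

**Lemma A.1.** *The sequence $\Gamma_i$ is nonnegative and nondecreasing. For every integer $i\ge0$,*

$$
\sum_{l=0}^{c-1}r^{-l}\,\Gamma_{i+l}=\frac{c-1}{C}\,\Phi(i).\tag{2}
$$

*Proof.* Split $\{1,\dots,Z\}$ into consecutive blocks of lengths $I_1,\dots,I_M$. Let $v_m$ be the probability that a block starts at position $m$, with $v_m=0$ for $m\le0$. For $1\le a\le c$, position $i\ge1$ is the $a$-th position of a block with probability $r^{a-1}v_{i-a+1}$. Thus

$$
\Phi(i)-\Phi(i-1)=\Pr(Z\ge i)=\sum_{a=1}^c r^{a-1}v_{i-a+1}.\tag{3}
$$

Given that $i$ is the $a$-th position of a block, $Z=i$ has probability $\frac1c\cdot\frac cC=\frac1C$ if $a<c$, and probability $\frac cC$ if $a=c$. Therefore

$$
\Gamma_i-\Gamma_{i-1}=\Pr(Z=i)-\frac{\Pr(Z\ge i)}C=\frac{c-1}{C}\,r^{c-1}v_{i-c+1}\ge0.
$$

Since $\Gamma_0=0$, this proves the first claim. It also gives $\Gamma_0=\dots=\Gamma_{c-1}=0$, so (2) holds for $i=0$. From $i-1$ to $i$, the left side of (2) increases by

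$$
\frac{c-1}{C}\sum_{l=0}^{c-1}r^{c-1-l}\,v_{i+l-c+1}.
$$

By (3) with $a=c-l$, the right side increases by the same amount. ∎

**Lemma A.2.** *Renewal$(n)$ serves all demands, and $\mathit{ALG}\le\frac{C}{\Phi(n)}\min\{S,n\}$.*

*Proof.* For the analysis, continue updating the $x_k$ through the $n$-th fresh unit, even after the combo is bought. Then the $x_k$ are nondecreasing and do not depend on $U$. The $q_j$ are nonincreasing, with $q_0=1$.

**Step 1) Feasibility.** Suppose the $c$-th unit of item $k$ is the $j$-th fresh unit, with $j\le n$. For $0\le l<c$, its $(c-l)$-th unit is the $j_l$-th fresh unit for some $j_l\le j-l$. Unrolling the updates and using Lemma A.1 gives

$$
x_k=\frac1{c-1}\sum_{l=0}^{c-1}r^{-l}g_{j_l}\ \ge\ \frac R{c-1}\sum_{l=0}^{c-1}r^{-l}\,\Gamma_{n-j+l}=q_j.
$$

So $U\ge q_j$ or $U\le x_k$, and item $k$ is covered from then on. From the $n$-th fresh unit on, the combo covers everything.

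**Step 2) Cost.** Consider the $j$-th fresh unit, with $j\le n$, and suppose it raises $x_k$ from $x$ to $x'$. The expected combo payment is $C(q_{j-1}-q_j)$. The item is bought at this step exactly when $x<U\le x'$ and $U<q_j$. The unit is rented exactly when $x'<U<q_j$. We claim that these last two payments total at most $q_j+g_j$ in expectation. Recall that $g_j=(c-1)x'-cx$.

- If $x'\le q_j$, they total $c(x'-x)+q_j-x'=q_j+g_j$.
- If $x\le q_j<x'$, they total $c(q_j-x)\le q_j+(c-1)x'-cx=q_j+g_j$.
- If $q_j<x$, they are zero.

Finally,

$$
C(q_{j-1}-q_j)+q_j+g_j=R\Big(\Pr(Z>n-j)+\frac{\Phi(n-j)}C+\Gamma_{n-j}\Big)=R.
$$

Summing over $j\le\min\{S,n\}$ proves the lemma. ∎

**Lemma A.3.** *Let $1\le\alpha\le\beta$.*

*(i) If $\mathbb E\min\{\beta Z,\alpha C\}\ge C$, some algorithm has $\mathit{ALG}\le\min\{\beta S,\alpha C\}$ on every input.*

*(ii) If $\mathbb E\min\{\beta I,\alpha c\}\ge c$, an item $k$ can be served without the combo at expected cost at most $\min\{\beta z_k,\alpha c\}$.*

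*Proof.* (i) Put $\tau=\alpha C/\beta\le C$, so the hypothesis reads $\beta\Phi(\tau)\ge C$. Let $n=\lceil\tau\rceil$ and $f=\tau-n+1$. Since $Z$ is an integer, $\Phi(\tau)=(1-f)\Phi(n-1)+f\Phi(n)$.

Run Renewal$(n)$ with probability $f\Phi(n)/\Phi(\tau)$, and Renewal$(n-1)$ otherwise. The second option has probability zero if $n=1$. Since $S$ is an integer, Lemma A.2 gives

$$
\mathit{ALG}\le\frac C{\Phi(\tau)}\big((1-f)\min\{S,n-1\}+f\min\{S,n\}\big)=\frac C{\Phi(\tau)}\min\{S,\tau\}\le\min\{\beta S,\alpha C\}.
$$

(ii) Let $\Psi(x)=\mathbb E\min\{I,x\}$, so that $\Psi(i)=c(1-r^i)$ for integers $0\le i\le c$. For $1\le n\le c$, use the classical rule under which the item is still unbought after $j\le n$ units with probability $p_j=\Psi(n-j)/\Psi(n)$. The $j$-th unit has expected cost $c(p_{j-1}-p_j)+p_j=c/\Psi(n)$. The total is therefore $\frac c{\Psi(n)}\min\{z_k,n\}$. Now mix two such rules as in (i), with $\tau=\alpha c/\beta$. ∎

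**Lemma A.4.** *Threshold$(s)$ pays at most $(2-1/c)S$ if $S<s$, and at most $G(s)$ if $S\ge s$.*

*Proof.* Until the combo is bought, an unbought item has cost $z_k<c$. A bought item has cost $2c-1$ and has $c$ fresh units. So the cost after $j<s$ fresh units is at most $j+\lfloor j/c\rfloor(c-1)$. Both claims follow. ∎

The last lemma is the usual one-level analysis, with a bound on spending in place of the rent.

**Lemma A.5.** *Suppose a strategy serves a set of items, and its expected cost on the first $t$ units is at most $w+W_t$. Here $w\ge0$ is a constant, and $0=W_0\le W_1\le\cdots$ are computed online from the input alone. Suppose a purchase of price $B$ covers all these items. Draw $X_\lambda$ independently, and make this purchase in place of the strategy's action at the first $t$ with $W_t>BX_\lambda$. On $T$ units, the expected cost is then at most*

$$
w+b(\lambda)\min\{W_T,\lambda B\}.
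$$

*Proof.* Given $X_\lambda=x$, the switching time is deterministic. The expected cost is at most $w+B(x+1)$ if $Bx<W_T$, and at most $w+W_T$ otherwise. This proves the deterministic case. In the randomized case, put $m=\min\{W_T/B,\lambda\}$. The expected cost is at most

$$
w+\frac{B}{e^\lambda-1}\Big(\int_0^m(x+1)e^x\,dx+m(e^\lambda-e^m)\Big)=w+b(\lambda)Bm.\qquad∎
$$

## Appendix B: Proof of Theorem 3.1

The randomized upper bound is Lemma A.2 with $n=C$. For the deterministic bound, $\lfloor(s-1)/c\rfloor\ge s/c-1$ gives

$$
G(s)\ge C-c+(2-1/c)s.\tag{4}
$$

Thus $G(s)/s\ge2-1/c$. By Lemma A.4, Threshold$(s)$ is $G(s)/s$-competitive for every $s\le C$.

A $\beta$-competitive algorithm is both $\beta$-consistent and $\beta$-robust. By Appendix C, it satisfies (R) with $\alpha=\beta$, which gives $\beta\Phi(C)\ge C$. If it is deterministic, it satisfies (D), which gives $\beta\ge G(s)/s$ for some $s\le C$. ∎

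## Appendix C: Proof of Necessity in Theorem 4.1

Let $K\ge2C$, and fix an $\alpha$-consistent and $\beta$-robust algorithm with $\alpha\le\beta$. We do not assume $\beta\ge3$ here.

We may postpone each purchase until it is needed to serve an uncovered unit, since this never increases the cost. Also, any input with $z\le y$ coordinatewise, for an integer vector $y$, can be extended to an input with totals $y$. Costs only accumulate, so

$$
z\le y\quad\Longrightarrow\quad\mathit{ALG}\le\min\big\{\beta S(z),\ \alpha\min\{C,S(y)\}\big\}.\tag{5}
$$

**Case A) Randomized algorithms.** Predict $y_k=2c-1$ for all $k$, and sample $M,I_1,I_2,\dots$ as in Section 3. For $m=1,\dots,\min\{M,C\}$ in turn, present a block of units of item $m$. The block has $I_m$ units if $I_m<c$, and $2c-1$ units if $I_m=c$. If $M>C$, add a final stage with $c$ units of each of $C$ new items.

If $M\le C$, then $S=Z$. If $M>C$, then $Z>C$ and hence $\beta Z\ge\alpha C$. In both cases, (5) gives $\mathit{ALG}\le\min\{\beta Z,\alpha C\}$. It remains to show that every deterministic algorithm pays at least $C$ on average over this input.

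An algorithm that enters the final stage without the combo pays at least $C$ there. We prove the following claim by backward induction over blocks and positions:

> If the $a$-th unit of a block arrives uncovered, with $a\le c$, then the expected remaining cost is at least $C$.

After a block ends, the input continues with probability $1-c/C$. By induction, an algorithm without the combo at that point has expected remaining cost at least $C-c$. Now consider the $a$-th unit.

- If $a=c$, the block has $c$ units left. The algorithm either buys the combo during them, or pays at least $c$ for them and at least $C-c$ afterwards.
- If $a<c$, buying the combo costs $C$. Buying the item costs at least $c+(C-c)$ in total. Renting costs at least $1+rC+\frac1c(C-c)=C$ in total.

The claim follows, and with it $\mathbb E\min\{\beta Z,\alpha C\}\ge C$.

Next, predict $y=(2c-1,0,\dots,0)$ and present only the first block. Any purchase costs at least $c$, and $1+rc=c$. The same induction shows that the average cost is at least $c$. Here $S=I_1$, so (5) gives $\mathbb E\min\{\beta I,\alpha c\}\ge c$. This proves (R).

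**Case B) Deterministic algorithms.** Predict $y_k=L$ for all $k$, with an integer $L>\beta C$. Present units of one item until a purchase occurs. This takes at most $L$ units, because the total cost never exceeds $\beta C$. Move to a new item after a single purchase, and stop after a combo purchase.

If all $K$ items are bought singly, then (5) gives $\alpha C\ge Kc\ge4C>G(C)$. Since $\alpha\le\beta$, the first inequality of (D) holds with $s=C$.

Otherwise, the combo is bought after $N$ single purchases. Let $s$ be the final value of $S$. Since $s\le(N+1)c$, we have $N\ge\lfloor(s-1)/c\rfloor$. At least $s-N-1$ units were rented, so

$$
\mathit{ALG}\ge C+Nc+s-N-1\ge G(s).
$$

By (5), $G(s)\le\min\{\beta s,\alpha C\}$. If $s>C$, we may replace $s$ by $C$, because $G(C)\le G(s)\le\alpha C\le\beta C$.

Finally, predict $y=(L,0,\dots,0)$ and present item 1 until the first purchase, say at the $h$-th unit. By (5), $h-1+c\le\min\{\beta h,\alpha c\}$. If $h>c$, we may likewise replace $h$ by $c$. This proves (D). ∎

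## Appendix D: Proof of Sufficiency in Theorem 4.1

If $S(y)\ge C$, a correct prediction implies $\mathit{OPT}=C$. Consistency and robustness then follow from Lemma A.3(i) in the randomized case. They follow from Lemma A.4 and (D) in the deterministic case.

From now on assume $S(y)=|H|c+Y<C$.

### D.1 Randomized Version

For $0\le x<c$, Bernoulli's inequality gives $\Pr(I>x)\ge1-x/c$. Since $\beta\ge3$,

$$
\mathbb E\min\{\beta I,4c/3\}\ge3\int_0^{4c/9}(1-x/c)\,dx=\tfrac{28}{27}c.
$$

Together with (R), this shows that Lemma A.3(ii) applies with $\alpha'=\min\{\alpha,4/3\}$. We charge the combo to the light items and ignore what it saves on heavy items. The heavy items then have expected cost at most

$$
\min\{\beta(S-S_L),\ \alpha'|H|c\},\qquad\text{where }\alpha'|H|c\le\tfrac43(C-Y).\tag{6}
$$

**Consistency.** If $z=y$, then $S_L$ never exceeds $Y$ and no light item reaches $c$ units. Hence $\mathit{ALG}\le\alpha'|H|c+Y\le\alpha\,\mathit{OPT}$.

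**Robustness.** Without the combo, the light items cost at most $2S_L$. We claim that their expected cost, including the combo, is at most

$$
\min\{3S_L,\ 3Y+\tfrac53(C-Y)\}.\tag{7}
$$

If $S_L\le Y$, the combo is not bought and (7) is immediate. Suppose $S_L>Y$. The branch $X=0$ costs at most $2Y+C$. For the other branch, apply Lemma A.5 with $w=2Y$, $W_t=2(S_L-Y)^+$, $B=C$, and $\lambda=\ln3$, so that $b(\lambda)=3/2$. Averaging the two branches gives at most

$$
3Y+(1-Y/C)\min\big\{3(S_L-Y),\ \tfrac32C\ln3\big\}.
$$

Since $\frac32\ln3<\frac53$, this proves (7). Adding (6) and (7) gives $\mathit{ALG}\le\min\{\beta S,3C\}\le\beta\,\mathit{OPT}$.

### D.2 Deterministic Version

Put $u=c-1$ and $\gamma=\beta-2\ge1$.

**Consistency.** If $z=y$, then $S<C$ and only heavy items reach their thresholds. Since $|H|u<C\le\gamma C$, neither combo rule applies. Hence $\mathit{ALG}\le|H|(h+u)+Y\le\alpha\,\mathit{OPT}$.

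**Robustness.** A bought item costs its threshold plus $u$. So, until the combo is bought, the cost is at most the number of fresh units plus $u$ per single purchase.

**Case A) The combo is never bought.** Then $S<C$. Since $h+u\le\beta h$ and $c+u\le\beta c$, we have $\mathit{ALG}\le\beta S=\beta\,\mathit{OPT}$.

**Case B) Rule (a) triggers the combo.** Rule (b) ensures that at most $\gamma C/u$ items were bought singly. Hence $\mathit{ALG}\le(C-1)+\gamma C+C<\beta C=\beta\,\mathit{OPT}$.

**Case C) Only rule (b) triggers the combo.** Let $S<C$ be the count at that moment, so that $\mathit{OPT}\ge S$. The current unit is fresh, so

$$
\mathit{ALG}\le(S-1)+(N-1)u+C=S+Nu+C-c.
$$

It suffices to prove $\Delta:=(\beta-1)S-Nu\ge C-c$.

Since $N>\gamma C/u>|H|$, one of the $N$ items that reached their thresholds is light. Thus $S\ge c+(N-1)h$. Put $d=(\beta-1)h-u$. Then $0\le d\le(\beta-1)c-u=\gamma c+1$, and

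$$
\Delta\ge(\gamma c+1)+(N-1)d\ge\max\{\gamma c+1,\ Nd\}.\tag{8}
$$

Let $j=\lfloor(s-1)/c\rfloor$. The inequality $G(s)\le\beta s$ reads

$$
(\beta-1)s\ge C-1+ju.\tag{9}
$$

Since $s\le(j+1)c$, it implies

$$
C-c\le(j+1)(\gamma c+1).\tag{10}
$$

**Case C-I) $j=0$.** Then (8) and (10) give $\Delta\ge C-c$.

**Case C-II) $h\ge u$.** Then $d\ge\gamma u\ge u$, so $\Delta\ge Nu>C$.

**Case C-III) $j\ge1$ and $h<u$.** Here $c\ge3$. The maximality of $h$ and the inequality $\alpha C\ge G(s)$ give

$$
h>(\alpha-1)c\ge(s-1+ju)\,c/C.
$$

By (9), $(\beta-1)(s-1+ju)\ge C+\beta(ju-1)$. Therefore

$$
Cd=(\beta-1)hC-uC>C+\beta c(ju-1).
$$

Since $s>c$, the minimality of $s$ gives $C+u=G(c)>\beta c$. Hence $Cd>u(\beta cj-1)$. Using $N>\gamma C/u$, we obtain

$$
\Delta\ge Nd>\gamma(3cj-1)\ge\gamma(j+1)(c+1)\ge(j+1)(\gamma c+1)\ge C-c.
$$

The third inequality is equivalent to $j(2c-1)\ge c+2$, which holds for $j\ge1$ and $c\ge3$. ∎

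## Appendix E: Proof of Theorem 4.2

**Lemma E.1.** *In both versions, every $\theta\in(0,1]$ satisfies*

$$
\text{(i) }\ b(1/\theta)\le\theta\,b(\theta),\qquad\text{(ii) }\ b(\theta)\,b(b(\theta))\le\rho\,b(\rho\theta).
$$

*Proof.* In the deterministic version, both are equalities. Consider the randomized version.

(i) The function $(1-e^{-\theta})/\theta=\int_0^1e^{-\theta x}dx$ is convex, so on $[0,1]$ it lies below its chord $1-\theta/e$. The inequality $xe^{-x}\le1/e$ gives $e^{-1/\theta}\le\theta/e$. Thus $(1-e^{-\theta})/\theta\le1-e^{-1/\theta}$, which is (i).

(ii) Put $v=1-e^{-\theta}\in(0,1/\rho]$ and $\varphi(x)=1-(1-x)^{\rho-1}$. The claim is equivalent to $\psi(v)\ge e^{-1/v}$, where

$$
\psi(v):=1-\frac{1-(1-v)^\rho}{\rho v}=\int_0^1\varphi(vx)\,dx.
$$

Let $0\le x\le1/\rho=1-1/e$. Since $1<\rho<2$, we have $\varphi(x)\ge(\rho-1)x$ and $\varphi'(x)\le(\rho-1)e^{2-\rho}$. As $e^{2-\rho}<1.52<\rho$, it follows that $x\varphi'(x)\le\rho\varphi(x)$. Integrating gives $v\psi'(v)\le\rho\psi(v)$. Hence, on $(0,1/\rho]$,

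$$
\frac{d}{dv}\Big(\ln\psi(v)+\frac1v\Big)\le\frac\rho v-\frac1{v^2}\le0.
$$

Since $\psi(1/\rho)=e^{-\rho}$, the function $\ln\psi(v)+1/v$ vanishes at the right endpoint. It is therefore nonnegative on the whole interval. ∎

**Step 1) Consistency and robustness.** Apply Lemma A.5 to each item, with renting as the strategy and $B=c$. This shows that, without the combo, the expected cost is at most $W$ at all times. Apply the lemma again with $B=C$ to get

$$
\mathit{ALG}\le b(\Lambda)\min\{W,\Lambda C\}.
$$

If $S(y)\ge C$, then $W=\rho S$ and $\mathit{FTP}=C$. Hence

$$
\mathit{ALG}\le\beta_\theta\min\{S,\theta C\}=\beta_\theta\min\{\theta\,\mathit{FTP},\mathit{OPT}\}.
$$

If $S(y)<C$, a heavy item contributes $b(\theta)\min\{z_k,\theta c\}$ to $W$. By Lemma E.1(i), a light item contributes at most $b(\theta)\min\{\theta z_k,c\}$. Thus $W\le b(\theta)\min\{\theta\,\mathit{FTP},S\}$. With $\Lambda=b(\theta)$, Lemma E.1(ii) gives

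$$
\mathit{ALG}\le b(b(\theta))\,b(\theta)\min\{\theta\,\mathit{FTP},S,C\}\le\beta_\theta\min\{\theta\,\mathit{FTP},\mathit{OPT}\}.
$$

In both cases, Lemma 4.1 gives the stated bound.

**Step 2) Optimality.** Suppose $(\alpha,\beta)$ is attainable for all prices, and put $\theta=\alpha/\beta$. Take $c=m$, $C=m^2$, and $K=2m^2$, and let $m\to\infty$.

In the deterministic case, (D) gives $s\ge G(s)/\beta$. By (4),

$$
G(s)\Big(1-\frac{2-1/c}{\beta}\Big)\ge C-c>0.
$$

Since $G(s)\le\alpha C$, the limit is $\alpha(1-2/\beta)\ge1$. This says $\alpha\ge1+2\theta$.

In the randomized case, $\mathbb EI/c=1-r^c\to1/\rho$. Also, $M/m$ converges in distribution to an exponential variable $E$ of mean $1$. Moreover,

$$
\mathbb E\,(Z-M\,\mathbb EI)^2=\mathbb EM\cdot\operatorname{Var}I\le m^3=o(C^2).
$$

Hence $Z/C$ converges in distribution to $E/\rho$. The function $x\mapsto\min\{\beta x,\alpha\}$ is bounded and continuous on $[0,\infty)$, so (R) yields

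$$
1\le\mathbb E\min\{\beta E/\rho,\ \alpha\}=\frac\beta\rho\big(1-e^{-\rho\theta}\big).
$$

In both cases $\beta\ge\beta_\theta$, and so $\alpha=\theta\beta\ge\alpha_\theta$. ∎
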